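# A Short Analysis of Message Passing Algorithms for MLS-3LIN Problem

Claude

*Autonomous unpublished manuscript*

MLS-3LIN asks for the planted solution of a random system of three-variable parity equations, each present with probability $p$ and flipped with probability $q=1/2-\delta$. Watanabe located the threshold for message passing from $\log n$ guessed variables at $p=\Theta(1/(n\log n))$. We give a short, self-contained proof. Let $p=c/(n\log n)$ with $c$ and $\delta$ constant. If $c\delta^2$ is large, the spectral variant errs w.h.p. on an $O((c\delta^2)^{-2})$ fraction of the variables. This variant either computes the first eigenvector or runs a fixed number of rounds from a suitably chosen variable. If $c<1$, the basic algorithm w.h.p. reaches fewer than $\log n$ further variables; the condition becomes $c<1/2$ if the guessed values are held fixed. The main simplification is a proof of the Feige–Ofek spectral bound by a single union bound.

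## 1 Introduction

We study how message passing performs on random systems of noisy linear equations over GF(2) with a planted solution. Watanabe [Wat11] proved a threshold result for equations in three variables. Its positive half (his Theorem 2) guesses $\log n$ variables and solves the resulting two-variable system by a spectral method (his Theorem 1). Its negative half (his Theorem 3) shows that messages die out at low density. We prove all three theorems, with the same numbering.

The difficulty lies in one estimate, which [Wat11] imports from [CGLS04]: after its dense rows and columns are deleted, a random matrix with about $d$ nonzero entries per row is within $O(\sqrt d)$ of its mean in spectral norm [FO05]. The usual proof follows Kahn and Szemerédi [FKS89]. It handles "light" pairs of coordinates by a net, establishes a discrepancy property by a second union bound, and handles "heavy" pairs by a case analysis over pairs of scales. Chin, Rao and Vu [CRV15] take this route for the same two-variable problem, and recent work on tensors [LP26, ZZ26] reorganizes it while keeping the two parts. Le, Levina and Vershynin [LLV17] instead use Grothendieck–Pietsch factorization and an iterated decomposition of the graph, which also covers more general regularizations.

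Our proof has no discrepancy property, case analysis over scales, or factorization theorem. From Bilu and Linial [BL06, Lemma 3.3] we borrow two devices: rounding to powers of two, and using the degree bound for pairs of very unequal coordinates. Their argument compares two scales at a time and loses a logarithm. We charge each pair to the scale of its smaller coordinate and bound everything charged to one scale at once (Lemma 1). To our knowledge this step is new. The remaining arguments are standard, and they give an error bound stronger than that of [Wat11].

Two points in [Wat11] need care. First, its positive results are proved for the signs of the first eigenvector, and the iteration from a fixed variable does not produce these signs w.h.p. We prove the results both for the eigenvector and for a repaired iteration (Section 4.1). Second, its range $c<1$ in the negative result is correct for the printed update rule, but not if the guessed variables keep their values. We treat both rules (Section 5).

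## 2 Preliminaries

We write $\#S$ for the size of a set, $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\boldsymbol z\|_1=\sum_i|z_i|$. The principal submatrix of $A$ on $W$ is $A_W$. The logarithm $\log$ is binary, $\ell=\lceil\log n\rceil$, and $\mathrm{sgn}(0)=0$. An event holds w.h.p. if its probability tends to 1 as $n\to\infty$.

We use Bennett's exponential moment bound. For independent $X_j\in[-1,1]$ and real $t$,

$$
\mathbb E\exp\Big(t\sum_j(X_j-\mathbb EX_j)\Big)\le\exp\Big(\phi(t)\sum_j\mathbb EX_j^2\Big),\qquad \phi(t)=e^{|t|}-1-|t|. \tag{1}
$$

It follows from $e^{tx}\le1+tx+\phi(t)x^2$ for $|x|\le1$, together with $1+u\le e^u$. We have $\phi(t)\le e^{|t|}$ always, and $\phi(t)\le t^2$ for $|t|\le1$.

We also use the Efron–Stein inequality [BLM13, Theorem 3.1]. If $F$ is a bounded function of independent variables and $F^{(j)}$ results from resampling the $j$th, then $\mathrm{Var}\,F\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$.

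### 2.1 The Problems and the Planted Solution Model

Truth values are $\pm1$, so an equation reads $x_ix_jx_k=b_{ijk}$. We put $b_{ijk}=0$ if the triple $\{i,j,k\}$ carries no equation. By symmetry we take the planted solution to be $\mathbf 1$. An instance of MLS-3LIN then consists of independent variables $b_{ijk}$, equal to $+1$, $-1$, $0$ with probabilities $p(1-q)$, $pq$, $1-p$. Throughout, $q=1/2-\delta$ with $0<\delta\le1/2$.

MLS-2LIN is the same problem with pairs in place of triples. Its right-hand sides form a symmetric matrix $A$ with zero diagonal.

An assignment is a vector $\boldsymbol a\in\{0,\pm1\}^n$, where 0 means undetermined. As in [Wat11], its error is

$$\mathrm{diff}(\mathbf 1,\boldsymbol a)=1-\langle\mathbf 1,\boldsymbol a\rangle/n.$$

### 2.2 A Basic Property of Solutions

An algorithm that tries many guesses must choose among the results. It can use the *score* $\sigma(\boldsymbol a)=\sum_{i<j<k}b_{ijk}a_ia_ja_k$, which counts satisfied equations minus violated ones.

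**Proposition 1** *Let $p=c/(n\log n)$, with $c,\delta>0$ constant. W.h.p., for all assignments $\boldsymbol a,\boldsymbol a'$ with $\sigma(\boldsymbol a)\ge\sigma(\boldsymbol a')$, we have $\mathrm{diff}(\mathbf 1,\boldsymbol a)\le\mathrm{diff}(\mathbf 1,\boldsymbol a')+o(1)$.*

**Proof.** The mean of $\sigma(\boldsymbol a)$ is $(\delta p/3)(\langle\mathbf 1,\boldsymbol a\rangle^3+O(n^2))$. By (1) with $t=\pm n^{-1/4}$, a deviation larger than $2|t|pn^3$ has probability at most $2\exp(-t^2pn^3)=o(3^{-n})$. So w.h.p., uniformly in $\boldsymbol a$,

$$\sigma(\boldsymbol a)=\frac{\delta pn^3}{3}\Big((1-\mathrm{diff}(\mathbf 1,\boldsymbol a))^3+o(1)\Big).$$

The claim follows by taking cube roots. $\square$

## 3 Message Passing Algorithms

The algorithm **Alg_3LIN** of [Wat11] gives values $\pm1$ to the *seeds* $x_1,\dots,x_\ell$ and 0 to all other variables. Each round then performs the simultaneous update

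$$x_i:=\mathrm{sgn}\Big(\sum_{\{j,k\}\not\ni i}b_{ijk}x_jx_k\Big)\qquad(1\le i\le n). \tag{2}$$

All $2^\ell<2n$ choices of seed values are tried. As in [Wat11, Figure 2], rule (2) updates the seeds too. If they keep their initial values instead, we say that the seeds are *held*.

The algorithm for MLS-2LIN starts from one nonzero variable and repeats $\boldsymbol x:=\mathrm{sgn}(A\boldsymbol x)$.

## 4 Analysis for MLS-2LIN

In this section $p=c/n$, and we put

$$\gamma=c\delta^2,\qquad\mu=2c\delta .$$

For use in Section 5, we allow $c$ and $\delta$ to vary with $n$, provided that they converge to positive limits.

### 4.1 From Message Passing to a Spectral Algorithm

Fix a constant $K\ge2$, called $c_{\rm alg}$ in [Wat11]. Let $W$ be the set of variables occurring in at most $Kc$ equations, and let $B=A_W$. The algorithm **AlgS_2LIN** leaves the variables outside $W$ undetermined. On $W$ it iterates $\boldsymbol x:=B\boldsymbol x$ and takes signs only at the end. We consider two forms of it.

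- *Eigenvector form.* Output $\mathrm{sgn}(\boldsymbol\xi)$, where $\boldsymbol\xi$ is a unit eigenvector for the largest eigenvalue of $B$.
- *Iterative form.* Let $T=10\ell$, and choose $v\in W$ maximizing the diagonal entry $(B^T)_{vv}$ of the $T$th power. Start from $x_v=1$ with all other variables 0, run $T$ rounds, and output the signs.

Two-variable equations cannot distinguish an assignment from its negative. The algorithm therefore returns both, and $\boldsymbol a_{\rm ans}$ denotes the one closer to the planted solution.

**Remark.** The eigenvector form is the one analyzed in [Wat11]. The iteration described there starts at $x_1$ and exits early if no sign changes, and Proposition 3 there asserts without proof that it outputs $\mathrm{sgn}(\boldsymbol\xi)$ w.h.p. However, $x_1$ occurs in no equation with probability $e^{-c}+o(1)$, and then the output is zero. This is why we choose the start $v$. We also omit the early exit, and make no claim about it.

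**Theorem 1** *There is a constant $C$, depending only on $K$, such that if $\gamma\ge C$, then for either form of* **AlgS_2LIN***, w.h.p.*

$$\mathrm{diff}(\mathbf 1,\boldsymbol a_{\rm ans})\le C\gamma^{-2}.$$

The bound stated in [Wat11] is $d_0(c\delta)^{-1}$ for sufficiently large $c\delta$. How large must depend on $\delta$: the proof there assumes that $\gamma$ exceeds a constant (its condition (C2)), and recovery is impossible for $4\gamma<1$ [LMX15]. Theorem 1 gives that bound with $d_0=1/\delta$ whenever $\gamma\ge C$, and with $d_0=1$ once $c\ge C\delta^{-3}$.

### 4.2 Spectral Analysis

The first two lemmas hold for any random symmetric matrix $A$ with zero diagonal whose entries above the diagonal are independent, lie in $\{0,\pm1\}$, and satisfy $\Pr[A_{ij}\ne0]\le d/n$. Here $d>0$ may depend on $n$ in any way. Let $M=A-\mathbb EA$.

A *scale* is a number $r\in\{2,4,8,\dots\}$; note that $\sum_r1/r=1$. For $\boldsymbol z\in\mathbb Z^n$, let $P(\boldsymbol z)$ be the set of pairs $i<j$ with

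$$\min(|z_i|,|z_j|)=1\quad\text{and}\quad\max(|z_i|,|z_j|)\le\sqrt d,$$

and define

$$Q(\boldsymbol z)=\frac1{\sqrt d}\sum_{(i,j)\in P(\boldsymbol z)}M_{ij}z_iz_j .$$

**Lemma 1** *W.h.p., for every scale $r$ and every $\boldsymbol z\in\mathbb Z^n$ with $\|\boldsymbol z\|^2\le8n/r^2$,*

$$|Q(\boldsymbol z)|\le4\|\boldsymbol z\|_1+100\,n/r^3 .$$

**Proof.** Fix $r$ and such a vector $\boldsymbol z\ne\mathbf 0$, and put $s=n/r^3$. For $(i,j)\in P(\boldsymbol z)$, the variables $A_{ij}z_iz_j/\sqrt d$ are independent and lie in $[-1,1]$. Their second moments sum to at most $\|\boldsymbol z\|^4/n\le64s/r$. Hence (1) with $t=\pm\ln r$ gives $\mathbb E\,r^{\pm Q(\boldsymbol z)}\le e^{64s}$. Since $r^{100}\ge e^{69}$, Markov's inequality yields

$$\Pr\big[\,|Q(\boldsymbol z)|>4\|\boldsymbol z\|_1+100s\,\big]\le2e^{-5s}\,r^{-4\|\boldsymbol z\|_1}.$$

The last factor can be summed over all nonzero integer vectors:

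$$\sum_{\boldsymbol z\ne\mathbf 0}r^{-4\|\boldsymbol z\|_1}=\Big(1+\frac2{r^4-1}\Big)^n-1\le e^{3s/r}-1\le\frac{3s}r\,e^{3s}.$$

So the claim fails at scale $r$ with probability at most $(6/r)\,se^{-2s}$. This is at most $6/r$, and it tends to 0 for each fixed $r$. By dominated convergence, its sum over all scales tends to 0. $\square$

The Feige–Ofek bound is a deterministic consequence.

**Lemma 2** *W.h.p., $\|M_W\|\le(344+16K)\sqrt d$ for every set $W$ such that each row of $A_W$ has at most $Kd$ nonzero entries.*

**Proof.** Assume the conclusion of Lemma 1. Take $\boldsymbol x$ supported on $W$ with $\|\boldsymbol x\|^2=n$ and $|\langle M\boldsymbol x,\boldsymbol x\rangle|=n\|M_W\|$. Round each $x_i$ independently to one of the two enclosing points of $\{0,\pm2,\pm4,\pm8,\dots\}$, preserving its mean. The result $\boldsymbol y$ is supported on $W$ and has $y_i^2\le4+4x_i^2$. Since $M$ has zero diagonal, $\langle M\boldsymbol y,\boldsymbol y\rangle$ has mean $\langle M\boldsymbol x,\boldsymbol x\rangle$. We may therefore fix an outcome with

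$$\|\boldsymbol y\|^2\le8n,\qquad n\|M_W\|\le2\,\Big|\sum_{i<j}M_{ij}y_iy_j\Big|. \tag{3}$$

For each scale $r$, define the integer vector $\boldsymbol z^{(r)}$ by $z^{(r)}_i=y_i/r$ if $|y_i|\ge r$, and $z^{(r)}_i=0$ otherwise. Then $\|\boldsymbol z^{(r)}\|^2\le8n/r^2$, and

$$\sum_rr^2\|\boldsymbol z^{(r)}\|_1=\sum_i|y_i|\sum_{r\le|y_i|}r\le2\|\boldsymbol y\|^2\le16n .$$

If $|y_i|$ and $|y_j|$ are nonzero and within a factor $\sqrt d$ of each other, the pair lies in $P(\boldsymbol z^{(r)})$ for exactly one scale, namely $r=\min(|y_i|,|y_j|)$. No other pair lies in any of these sets. By Lemma 1, the contribution of these pairs to the sum in (3) has absolute value

$$\sqrt d\,\Big|\sum_rr^2Q(\boldsymbol z^{(r)})\Big|\le\sqrt d\,(64n+100n).$$

Every other pair has $|y_iy_j|\le(y_i^2+y_j^2)/\sqrt d$. The absolute values in each row of $M_W$ sum to at most $(K+1)d$, so the other pairs contribute at most $(K+1)\sqrt d\,\|\boldsymbol y\|^2\le8(K+1)n\sqrt d$. Substituting both bounds into (3) proves the lemma. $\square$

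We return to MLS-2LIN. Two routine facts remain, and both are proved in Appendix A. The first says that most row sums of $B$ are large.

**Lemma 3** *W.h.p., all but at most $18e^{-\gamma/16}n$ of the indices $i\le n$ lie in $W$ and satisfy $(B\mathbf 1)_i\ge\mu/2$.*

The second says that the first eigenvector follows the row sums.

**Lemma 4** *Suppose that $\#W\ge3n/4$ and $B=(\mu/n)\mathbf 1\mathbf 1^{\top}+R$, where $\|R\|\le\varepsilon\mu$ and $\varepsilon\le1/4$. Let $\lambda$ be the largest eigenvalue of $B$, and orient $\boldsymbol\xi$ so that $\langle\boldsymbol\xi,\mathbf 1\rangle\ge0$.*

*(1) We have $\lambda>0$, and every other eigenvalue has absolute value at most $\lambda/2$.*

*(2) All but at most $256\varepsilon^4n$ of the indices with $(B\mathbf 1)_i\ge\mu/2$ satisfy $\xi_i\ge1/(10\sqrt n)$.*

**Proof of Theorem 1.** Since $\mathbb EA_{ij}=\mu/n$ for $i\ne j$, we have $B=(\mu/n)\mathbf 1\mathbf 1^\top+R$ with $R=M_W-(\mu/n)I$. By Lemma 2 with $d=c$, w.h.p.

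$$\|R\|\le(345+16K)\sqrt c=\varepsilon\mu,\qquad\text{where }\varepsilon=\frac{345+16K}{2\sqrt\gamma}.$$

For large $C$, this bound and Lemma 3 give the hypotheses of Lemma 4. Hence the set $G=\{i\in W:\xi_i\ge1/(10\sqrt n)\}$ misses at most

$$(18e^{-\gamma/16}+256\varepsilon^4)\,n\le\tfrac12C\gamma^{-2}n$$

variables. Any assignment equal to $+1$ on $G$ has error at most $C\gamma^{-2}$. This settles the eigenvector form.

For the iterative form, Lemma 4(1) gives

$$\big|\lambda^{-T}(B^T)_{ij}-\xi_i\xi_j\big|\le2^{-T}\le n^{-10}\qquad(i,j\in W). \tag{4}$$

Some $j$ has $\xi_j^2\ge1/n$, so the chosen start satisfies $\xi_v^2\ge1/n-2n^{-10}\ge1/(100n)$. For $i\in G$ we then have $|\xi_i\xi_v|\ge1/(100n)$. By (4), the final value $(B^T)_{iv}$ of $x_i$ has the sign of $\xi_v$. So one of the two returned assignments equals $+1$ on $G$. $\square$

**Remark.** By (4), every start in $G$ works. By symmetry among the variables, $T$ rounds from the fixed start $x_1=+1$ therefore achieve the same error with probability at least $1-C\gamma^{-2}-o(1)$.

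## 5 Analysis for MLS-3LIN

The algorithm **AlgR_3LIN** uses the reduction of [Wat11]. For each choice of seed values, it substitutes them into the equations that contain exactly one seed. This gives a two-variable system $E'$ on the other $n-\ell$ variables. Equations on the same pair are merged by majority, with ties decided by the equation with the lowest seed. The algorithm runs **AlgS_2LIN** on $E'$ and extends both returned assignments by the seed values. Its output $\boldsymbol a_{\rm ans}$ is a candidate of highest score among all those obtained.

**Theorem 2** *Let $p=c/(n\log n)$ and $q=1/2-\delta$, where $c$ and $\delta$ are constants with $c\delta^2\ge2C$, and $C$ is as in Theorem 1. With either form of* **AlgS_2LIN***, the output of* **AlgR_3LIN** *w.h.p. satisfies*

$$\mathrm{diff}(\mathbf 1,\boldsymbol a_{\rm ans})\le2C(c\delta^2)^{-2}.$$

*In particular, the error is w.h.p. at most $(c\delta)^{-1}$ if $c\ge2C\delta^{-3}$.*

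**Proof.** Consider the correct seed values. Distinct pairs in $E'$ depend on disjoint sets of triples, so $E'$ is a planted MLS-2LIN instance. Its density is $\widehat p=1-(1-p)^\ell=(c+o(1))/n$. Given that a pair is present, it comes from a single equation with probability $1-O(1/n)$, so the perturbation probability tends to $q$. By Theorem 1, w.h.p. some candidate has error at most $C(c\delta^2)^{-2}+o(1)$. By Proposition 1, so does the output. $\square$

For the negative result we reveal equations only when they are needed, as in [COW10, Wat11] and in bootstrap percolation [JLTV12].

**Theorem 3** *Let $p=c/(n\log n)$ for a constant $0<c<1$, and let $q$ be arbitrary. W.h.p., fewer than $\log n$ non-seed variables ever receive a nonzero value in* **Alg_3LIN***. If the seeds are held, the same is true for $0<c<1/2$.*

**Proof.** Let $S_0$ be the set of seeds. Let $S_{t+1}$ consist of those $i$ for which there is an equation on some $\{i,j,k\}$ with $j,k\in S_t$. By (2), every variable that is nonzero after round $t$ lies in $S_t$.

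Compute these sets in order, querying one at a time the triples with at least two elements in $S_t$, and never repeating a query. Each query finds an equation with probability $p$, independently of the past. Let $U$ consist of the seeds and the variables of the equations found so far. Halt if $\#U$ reaches $2\ell$, which takes at least $\ell$ successful queries. It suffices to show that this is unlikely.

At most $(2\ell)^3$ queries concern a triple already inside $U$, so w.h.p. none of them succeeds. In that case the sets $S_t$ are pairwise disjoint. Indeed, if $S_0,\dots,S_t$ are disjoint, a triple with two elements in $S_t$ was not queried at an earlier stage. If it carries an equation, it adds to $S_{t+1}$ only its third element, which is new to $U$.

Thus, before the halt, the sets $S_t$ with $t\ge1$ have total size less than $\ell$. The number of queries is then at most

$$n\sum_{t\ge0}\binom{\#S_t}2\le n\Big(\frac{\ell^2}2+\frac{\ell^2}2\Big)=n\ell^2 .$$

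So $\#U$ reaches $2\ell$ with probability at most $\Pr[\mathrm{Bin}(n\ell^2,p)\ge\ell]+o(1)$. The binomial has mean $(c+o(1))\ell$, and Chebyshev's inequality completes the proof for $c<1$.

If the seeds are held, include $S_t$ in $S_{t+1}$. Every queried triple has two elements in $U$, so there are at most $2n\ell^2$ queries. The mean becomes $(2c+o(1))\ell$, and the same conclusion follows for $c<1/2$. $\square$

**Remark.** For held seeds the constant $1/2$ cannot be raised. Take $q=0$ and correct seeds, so that the nonzero variables are exactly the increasing sets $S_t$, and put $S_{-1}=\emptyset$. Given the past, each variable outside $S_t$ joins $S_{t+1}$ independently with probability $1-(1-p)^m$, where $m=\binom{\#S_t}2-\binom{\#S_{t-1}}2$. By induction and Chebyshev's inequality, $\#S_t/\ell\to s_t$ in probability for each fixed $t$, where $s_0=1$ and $s_{t+1}=1+cs_t^2/2$. For $c>1/2$ this recursion has no fixed point, so $s_t$ eventually exceeds 2.

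**Remark.** The iterative form of **AlgR_3LIN** also fails for $c<1$, so both sides of the threshold apply to one algorithm. The graph of $E'$ does not depend on the seed values, and it is a binomial random graph with mean degree tending to $c<1$. W.h.p. all its components have $O(\log n)$ vertices [ER60]. The iteration never leaves the component of its start, so only $O(\log n)$ variables receive values.

## Appendix A: Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** Let $D_i=\sum_j|A_{ij}|$. If neither $i$ nor any of its neighbors is deleted, then $(B\mathbf 1)_i=(A\mathbf 1)_i$. Writing $[\,\cdot\,]$ for an indicator, the number of exceptional indices is therefore at most

$$F=\sum_i\Big(\big[(A\mathbf 1)_i<\mu/2\big]+(D_i+1)\big[D_i>Kc\big]\Big).$$

For $n\ge4$, the first event requires $(A\mathbf 1)_i$ to fall at least $\mu/4=c\delta/2$ below its mean. By (1) with $t=-\delta/4$, it has probability at most $e^{\gamma/16-\gamma/8}=e^{-\gamma/16}$.

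By (1) with $t=1/2$, we have $\mathbb Ee^{D_i/2}\le e^{3c/4}$. If $D_i>Kc\ge2c$, then $D_i+1\le16e^{D_i/16}\le16e^{D_i/2-7c/8}$. So the second term has mean at most $16e^{-c/8}$, and $\mathbb EF\le17e^{-\gamma/16}n$.

Resampling one entry $A_{ij}=A_{ji}$ changes it with probability at most $2c/n$, and changes $F$ by at most $2(Kc+3)$. The Efron–Stein inequality gives $\mathrm{Var}\,F=O(n)$, and Chebyshev's inequality finishes the proof. $\square$

**Proof of Lemma 4.** Let $\boldsymbol u=\mathbf 1/\sqrt{\#W}$. The matrix $B-R$ has rank one, and its nonzero eigenvalue lies in $[3\mu/4,\mu]$. Adding $R$ moves each eigenvalue by at most $\|R\|\le\mu/4$. Hence $\mu/2\le\lambda\le5\mu/4$, and all other eigenvalues have absolute value at most $\mu/4$. This proves part (1).

For part (2) we compare $\boldsymbol\xi$ with $B\boldsymbol u$ rather than with $\boldsymbol u$, an idea used in [AFWZ20]. Write $\boldsymbol\xi=\alpha\boldsymbol u+\boldsymbol h$ with $\boldsymbol h\perp\boldsymbol u$ and $\alpha\ge0$. Projecting $\lambda\boldsymbol\xi=B\boldsymbol\xi$ onto $\boldsymbol u^\perp$ gives $\lambda\|\boldsymbol h\|\le\|R\|$. Thus $\|\boldsymbol h\|\le2\varepsilon\le1/2$ and $\alpha\ge1/2$. Since $B\boldsymbol h=R\boldsymbol h$, we obtain

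$$\lambda\boldsymbol\xi=\alpha B\boldsymbol u+R\boldsymbol h,\qquad\|R\boldsymbol h\|\le2\varepsilon^2\mu .$$

If $(B\mathbf 1)_i\ge\mu/2$, then $\alpha(B\boldsymbol u)_i\ge\mu/(4\sqrt n)$. At most $256\varepsilon^4n$ coordinates of $R\boldsymbol h$ exceed $\mu/(8\sqrt n)$ in absolute value. For each remaining such $i$,

$$\xi_i\ge\frac{\mu}{8\lambda\sqrt n}\ge\frac1{10\sqrt n}.\qquad\square$$
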